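# Squaring the Response Matrix: An Elementary Proof of Addressable Global Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Marcoccia showed that separated address codes and an amplifying nonlinearity let a multiplicative memory select among $M$ rows using $O(\log M)$ address dimensions. We give a simpler proof of this result, with all its constants. The three leakage bounds become one inequality, applied to the response matrix and to its square. The codes come from the fact that a few small balls cannot cover the unit ball. The argument uses no concentration inequality and has no case analysis.

## 1 Introduction

A virtual node shortens the paths that cause oversquashing in message-passing networks [1]. It is useful for lookup only if each target can retrieve its own entry from the shared state. The central result of Marcoccia [2], *Addressing from margin amplification* (Theorem 3.4 there), bounds the errors of this retrieval. Together with a code construction (Lemma 3.2) and three examples (Corollary 3.5), it gives addressable memory with logarithmic address dimension.

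The original proof is already short. It estimates the write, the row read and the joint read separately, and splits the joint kernel into three kinds of terms. It obtains the codes from random signs, Hoeffding's inequality and a union bound. We reprove all three statements with fewer ingredients.

**Contributions.**

- **One estimate for all three errors.** Each error is the off-diagonal share of a weighted matrix row. The joint bound follows by squaring an entrywise matrix inequality (Theorem 3.2).
- **Codes without a tail bound.** A volume comparison and the expansion of one squared distance produce each new code, for every tolerance in $(0,1)$ (Lemma 3.1).

No external result is used in the proofs. Section 4 credits the ideas behind them.

## 2 Multiplicative Memories and Their Leakage

**Codes and amplification.** Let $M\ge2$. Unit vectors $a_1,\dots,a_M\in\mathbb R^p$ have *margin* $\Delta>0$ if $\langle a_m,a_{m'}\rangle\le1-\Delta$ for all $m\ne m'$. Fix a nonnegative, nondecreasing $\sigma$ with $\sigma(1)>0$, and set

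$$
\phi_m(k)=\sigma(\langle a_m,k\rangle),\qquad
\kappa=\sup_{x\le1-\Delta}\frac{\sigma(x)}{\sigma(1)}.
$$

**Writing and reading.** The $n$ sources are partitioned into groups $I_1,\dots,I_M$ of sizes $n_1,\dots,n_M$. A source $i\in I_g$ has key $k_i=a_g$ and payload $v_i$. A target of group $g$ has query $a_g$. The memory stores

$$
\widetilde S=\sum_i\phi(k_i)v_i^\top,\qquad Z=\sum_i\phi(k_i).
$$

The *row-normalized* read of this target averages the rows $\widetilde S_m/Z_m$ with weights proportional to $\phi_m(a_g)$. Its *jointly normalized* read is $\phi(a_g)^\top\widetilde S/\phi(a_g)^\top Z$.

**What must be bounded.** The quantities of interest are

$$
\delta_g=\frac{\sum_{i\notin I_g}\phi_g(k_i)}{\sum_i\phi_g(k_i)},\qquad
\rho_{gg}=\frac{\phi_g(a_g)}{\sum_m\phi_m(a_g)},\qquad
\varepsilon_g=\frac{\sum_{i\notin I_g}\langle\phi(a_g),\phi(k_i)\rangle}{\sum_i\langle\phi(a_g),\phi(k_i)\rangle}.
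$$

In order, they are the share of row $g$ written by other groups, the weight a target gives to its own row, and the share of a joint read that comes from other groups. Statements about $\delta_g$ and $\varepsilon_g$ assume $n_g>0$.

## 3 Addressability by Comparison

### 3.1 Codes from uncovered points

**Lemma 3.1 (Codes in logarithmic dimension).** *Let $\varepsilon\in(0,1)$, $M\ge2$ and*

$$
p\ge\frac{8\ln(2M-2)}{3\varepsilon^2}.\tag{1}
$$

*Then $\mathbb R^p$ contains unit vectors $a_1,\dots,a_M$ with $|\langle a_m,a_{m'}\rangle|<\varepsilon$ for all $m\ne m'$. Condition (1) holds whenever $p>4\ln M/\varepsilon^2$.*

Place two balls of radius $\sqrt{1-3\varepsilon^2/4}$ at $\pm\varepsilon a_m/2$ for each code already chosen. Their total volume is too small to cover the unit ball, and the direction of any uncovered point is a valid next code (Appendix A.1).

### 3.2 Leakage from one matrix inequality

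**Theorem 3.2 (Addressing; [2, Theorem 3.4]).** *In the setting of Section 2:*

*(i) Row normalization satisfies*

$$
\delta_g\le\frac{n-n_g}{n_g}\,\kappa,\qquad
\rho_{gg}\ge\frac1{1+(M-1)\kappa}.
$$

*(ii) Joint normalization satisfies*

$$
\varepsilon_g\le\frac{n-n_g}{n_g}\bigl(2\kappa+(M-2)\kappa^2\bigr).
$$

*The same upper bounds hold for the larger quantities $\delta_g/(1-\delta_g)$ and $\varepsilon_g/(1-\varepsilon_g)$.*

**Proof sketch.** The normalized response matrix $\Phi$ lies entrywise between the identity and the matrix with diagonal entries $1$ and all other entries $\kappa$. A write or a row read passes through $\Phi$ once. A joint read passes through it twice, so we square the comparison. Appendix A.2 gives the full proof.

**Corollary 3.3 (Three realizations).** *Fix $\Delta\in(0,1)$. With $p=O(\log M)$, Theorem 3.2 applies to the following memories, where $\tau,\beta>0$.*

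| Memory | $\sigma(x)$ | $\kappa$ |
|---|---|---|
| Cross-attention slots | $e^{x/\tau}$ | $e^{-\Delta/\tau}$ |
| Bilinear memory | $\operatorname{ELU}(\beta(x-1))+1$ | $e^{-\beta\Delta}$ |
| Threshold memory | $\max(0,x-1+\Delta/2)$ | $0$ |

*Suppose $s=\min_g n_g>0$ and $\eta\in(0,1)$. The errors $\delta_g$, $1-\rho_{gg}$ and $\varepsilon_g$ are all at most $\eta$ once $1/\tau$, respectively $\beta$, is at least $\Delta^{-1}\ln(3n/(\eta s))$. For the threshold memory they vanish.*

**Scope and trade-offs.** The matrix argument reaches the same constants as [2]. Its benefit is that a single estimate and the identity $J^2=MJ$, with $J$ the all-ones matrix, replace the separate counts. The code argument removes the only outside theorem in the original proof. It yields real unit vectors, as the statement requires, whereas the random construction also yields sign vectors. The constant in (1) is chosen for a short proof and is not optimal.

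## 4 Related Work

**Addressing and attention.** The model, the leakage bounds and the three realizations are due to Marcoccia [2], whose proof is the closest to ours. That paper also uses the response matrix, for a rank bound on affine address maps. The jointly normalized read is that of linear attention [3]. For softmax, the lower bound on the correct weight is a standard consequence of a score gap and appears, for example, in [4].

**Nearly orthogonal vectors.** Choosing codes greedily until their neighborhoods cover the space is the classical Chabauty–Shannon–Wyner argument; see [5]. Adamczyk, Ueltzen and Vondrák [6, Lemma 2.5] recently proved the $4\ln M/\varepsilon^2$ bound using Hoeffding's inequality, and also gave a greedy construction with sign vectors.

Enclosing the cone over a spherical cap in a smaller ball is an idea from Ball [7, Lemma 2.2] and Tkocz [8]. Their sharper cap estimate uses a ball centered at $\varepsilon a$ for $\varepsilon\le1/\sqrt2$, and a different ball is needed for larger $\varepsilon$. Our adjustment is to center the ball at $\varepsilon a/2$. One calculation then covers every $\varepsilon$, needs no surface measure, and still meets the dimension bound of [2].

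## 5 Discussion and Conclusion

Addressability rests on two elementary facts. Multiplication of nonnegative matrices preserves entrywise order, and volume in $\mathbb R^p$ scales as the $p$th power of the radius. The first controls leakage under both normalizations, and the second gives the logarithmic address dimension. As in [2], the conclusion concerns what the memory can represent and does not address training.

## Appendix A: Addressing Proofs

### A.1 Proof of Lemma 3.1

Start with any unit vector, and suppose $a_1,\dots,a_k$ have been chosen, with $1\le k<M$. Consider the $2k$ closed balls of radius $r=\sqrt{1-3\varepsilon^2/4}$ centered at the points $\pm\varepsilon a_m/2$. By (1), the sum of their volumes divided by the volume of the unit ball is

$$
2k\,r^p<(2M-2)\,e^{-3p\varepsilon^2/8}\le1.
$$

So some $x$ with $\|x\|\le1$ lies outside all of them. For each $m\le k$, expanding $\|x\mp\varepsilon a_m/2\|^2>r^2$ for both signs gives

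$$
\varepsilon\,|\langle x,a_m\rangle|<\|x\|^2-(1-\varepsilon^2)\le\varepsilon^2\|x\|^2\le\varepsilon^2\|x\|,
$$

where the last two steps use $\|x\|\le1$. The strict inequality forces $x\ne0$, and $a_{k+1}=x/\|x\|$ satisfies $|\langle a_{k+1},a_m\rangle|<\varepsilon$ for all $m\le k$.

For the last claim, $4(M-1)\le M^2$ gives $(2M-2)^2\le M^3$, that is, $\frac83\ln(2M-2)\le4\ln M$. ∎

### A.2 Proof of Theorem 3.2

Let $\Phi_{gh}=\sigma(\langle a_g,a_h\rangle)/\sigma(1)$, a symmetric matrix, and let $J$ be the $M\times M$ all-ones matrix. The definition of $\kappa$ gives the entrywise comparison

$$
I\le\Phi\le(1-\kappa)I+\kappa J.
$$

These matrices are nonnegative, so squaring preserves the comparison. Since $J^2=MJ$,

$$
I\le\Phi^2\le(1-\kappa)^2I+\bigl(2\kappa+(M-2)\kappa^2\bigr)J.
$$

Now let $K\ge I$ be any matrix with off-diagonal entries at most $c$, and let $w\ge0$ have $w_g>0$. The off-diagonal share $t=\sum_{h\ne g}K_{gh}w_h\big/\sum_hK_{gh}w_h$ satisfies

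$$
t\le\frac{t}{1-t}=\frac{\sum_{h\ne g}K_{gh}w_h}{K_{gg}w_g}\le c\,\frac{\sum_{h\ne g}w_h}{w_g}.\tag{2}
$$

By the definitions in Section 2, each error is such a share:

| $t$ | $K$ | $w_h$ | $c$ |
|---|---|---|---|
| $\delta_g$ | $\Phi$ | $n_h$ | $\kappa$ |
| $1-\rho_{gg}$ | $\Phi$ | $1$ | $\kappa$ |
| $\varepsilon_g$ | $\Phi^2$ | $n_h$ | $2\kappa+(M-2)\kappa^2$ |

For the first and third rows, (2) is the stated bound. For the second it reads $1/\rho_{gg}-1\le(M-1)\kappa$, which is the bound on $\rho_{gg}$. ∎

### A.3 Proof of Corollary 3.3

Lemma 3.1 with $\varepsilon=1-\Delta$ supplies the codes. Each listed $\sigma$ is nonnegative and nondecreasing with $\sigma(1)>0$, so $\kappa=\sigma(1-\Delta)/\sigma(1)$. This gives the table, using $\operatorname{ELU}(y)+1=e^y$ for $y\le0$.

In each case the hypothesis gives $\kappa\le\eta s/(3n)$. Since $Ms\le n$, we have $M\kappa\le\eta/3<1$, and hence $2\kappa+(M-2)\kappa^2\le3\kappa$. Theorem 3.2 now yields

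$$
\delta_g,\ \varepsilon_g\le\frac{3n\kappa}{s}\le\eta,\qquad
1-\rho_{gg}\le M\kappa\le\eta.
$$

When $\kappa=0$, all three errors are zero. ∎
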